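# The Accuracy Exponent of Local Water Storage Control Is One Half under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mintz, Shen, and Aswani model a household water tank as a stochastic control problem in which water may be bought every day and the tank must be flushed at least every $k$ days. Their Binary Dynamic Search (BiDS) algorithm reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ dynamic programming sweeps, but every sweep manipulates nonconvex functions of a continuous variable. This paper studies the total running time when the demand distribution is a table of $m$ values. For a fixed deadline and discount factor, we give a randomized implementation of BiDS that runs in time $\tilde O(m+\epsilon^{-1/2})$. We then show that time $\tilde O(m^{k-1-\delta}+\epsilon^{-1/2+\delta})$ is impossible for every $\delta>0$, assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. The lower bound holds for every fixed $k\ge3$, every discount factor in $(0,1)$, and all prices satisfying one explicit inequality. It therefore holds with exactly the prices, discount factor, and deadline of the original numerical study, with only the demand distribution varying.

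## I. INTRODUCTION

A household with an intermittent water supply has to store water, and stored water becomes less safe as it ages. Old and new water mix, so the only remedy is to empty the whole tank. Mintz, Shen, and Aswani [1] formulated the resulting purchasing and flushing problem and observed that every flush returns the system to the same state. Their BiDS algorithm bisects on the value of that state, and tests each guess with one backward sweep over the $k$ possible ages of the water.

The analysis in [1] treats each sweep as exact. This leaves open how fast the problem can actually be solved. The state consists of one water level and a bounded counter, and all costs are piecewise linear, so one might hope for a running time nearly linear in the data and polynomial in $\log(1/\epsilon)$.

We show that under SETH the correct dependence on accuracy is $\epsilon^{-1/2}$. Suppose demand takes $m$ values, and fix the deadline and discount factor. A uniform grid with fast Fourier transforms takes time $\tilde O(m+1/\epsilon)$, while adaptive interpolation with direct summation takes $\tilde O(m\epsilon^{-1/2})$. Our first contribution improves on both with a randomized algorithm that takes time $\tilde O(m+\epsilon^{-1/2})$ (Theorem 1).

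Our second contribution is a family of demand distributions for which a nearly optimal first purchase spells out a satisfying assignment of a Boolean formula (Theorem 2). The construction needs $k\ge3$, a positive discount factor, and a price condition saying that shortage costs more than purchase and that day-old water is sufficiently worse than fresh water. For the parameters of [1], where $k=6$, it shows under SETH that instances with only about $\epsilon^{-1/10}$ demand values need time $\epsilon^{-1/2+o(1)}$. If $k$ may vary, it rules out time $\mathrm{poly}(m,k)\,\epsilon^{-1/2+\delta}$.

### A. Water Storage and Reset Control

Lee et al. [2] give sufficient conditions, including a Lipschitz demand density, for a threshold policy to be optimal in reset models, and they compute such policies with BiDS. The outer search in BiDS is a concave root-finding problem. Wang, Chen, and Xia [3] recently determined the minimax number of deterministic queries for such problems. Faster root finding saves at most a logarithmic factor, whereas our results concern the work inside a sweep. Our lower bound also covers algorithms that use no sweeps.

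### B. Complexity of Inventory Management

Halman et al. [4] proved that single-item stochastic inventory control with time-varying data is #P-hard and has a fully polynomial approximation scheme. The scheme was extended to monotone and convex dynamic programs in [5]. These results do not identify the best exponent of $1/\epsilon$. Chow and Tsitsiklis [6] obtained tight exponents for continuous dynamic programs given by oracles, where the obstacle is the number of queries needed to learn the model. Our hard instances are explicit and much shorter than the time needed to solve them.

### C. Fine-Grained Complexity and Fast Convolution

SETH originates in [7]. Our encoding of a formula by integers uses the split-and-list idea of Williams [8] and digit checks like those in lower bounds for Subset Sum [9]. The new step is to realize this encoding with i.i.d. demand and fixed prices. The closest tight result we know is for the deterministic Partition problem, which has an $\tilde O(m+1/\epsilon)$ approximation scheme that is optimal under SETH [9], [10].

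Our algorithm borrows three ideas: telescoping over resolutions, as in multilevel Monte Carlo [11]; hashing nonnegative vectors, as in count-min sketches and sparse convolution [12], [13]; and adaptive interpolation of convex functions [14].

### D. Outline

Section II states the model and the computational problem. Section III develops the fast implementation of BiDS. Section IV constructs the hard demand distributions and proves the lower bounds.

## II. DESCRIPTION OF WATER STORAGE MODEL

In this section we recall the equations solved by BiDS and specify how running time is measured.

### A. Dynamic Programming Formulation

The state is the water level $x$ and the number of days $t\le k$ since the last flush. Daily demands are independent copies of $D\ge0$, and unmet demand is lost. The unit costs of purchase, shortage, and flushing are $c,p,c_f>0$. Leftover water costs $q(t)$ per unit, where $q$ is nonnegative and strictly increasing. The discount factor is $\gamma\in(0,1)$. As in the dynamic programming equations of [1], a flush sets the age to zero before that day's health cost is charged.

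For a trial value $v$, a *sweep* starts from $V_k(x)=v+c_fx$ and computes, for $t=k-1,\dots,0$,

$$
\begin{aligned}
G_t(y)&=cy+\mathbb E\big[p(D-y)^++q(t)(y-D)^++\gamma V_{t+1}((y-D)^+)\big],\\
V_t(x)&=\min\Big\{v+c_fx,\ \min_{y\ge x}G_t(y)-cx\Big\}.
\end{aligned}\tag{1}
$$

Here $y$ is the level after purchasing. Put $\Upsilon(v)=\min_{y\ge0}G_0(y)$. Let $J(x,t)$ be the optimal cost and $J_0=J(0,0)$. By [1, Propositions 2 and 3], $\Upsilon(J_0)=J_0$, and the sweep at $v=J_0$ gives $V_t=J(\cdot,t)$.

Throughout, we write $\rho=c+c_f$ and $W_t(x)=V_t(x)+cx$.

**Lemma 1.** *(a) Increasing $v$ by $\delta\ge0$ increases $V_t$ pointwise by an amount in $[0,\delta]$, and $G_t$ by an amount in $[0,\gamma\delta]$. Hence $v-\Upsilon(v)$ equals $v-J_0$ times a factor in $[1-\gamma,1]$.*

*(b) Each $W_t$ is nondecreasing, and each $G_t$ is nondecreasing beyond the largest demand.*

*Proof.* The first claim follows from (1) by backward induction, and the second from $\Upsilon(J_0)=J_0$. For (b), note that $W_k(x)=v+\rho x$ and $W_t(x)=\min\{v+\rho x,\min_{y\ge x}G_t(y)\}$. Beyond the largest demand, $G_t(y)$ equals a constant plus $(c+q(t)-\gamma c)y+\gamma\mathbb EW_{t+1}(y-D)$. ∎

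### B. Computational Model

The distribution of $D$ is a list of $m$ values and their probabilities, and all data are rational. We choose units so that the demands and the prices $c,p,c_f,q(0),\dots,q(k-1)$ are at most $1$. The accuracy $\epsilon\in(0,1)$ is additive. The notation $\tilde O$ hides factors polynomial in $\log(mk/\epsilon)$ and in the bit length of a single input number.

A first purchase $y$ is *$\epsilon$-optimal* if $G_0(y)\le J_0+\epsilon$ in the sweep at $v=J_0$. Any deterministic policy that is $\epsilon$-optimal from a freshly emptied tank makes such a purchase.

We use SETH in its randomized form: for every $\delta>0$ there is a clause width for which no bounded-error algorithm decides satisfiability of $n$-variable CNF formulas in time $O(2^{(1-\delta)n})$.

## III. COMPRESSED BACKUPS AND FAST BiDS ALGORITHM

The expensive part of (1) is the expectation, which can turn $n$ breakpoints into $mn$. We first approximate it without listing these breakpoints. We then show that the approximation can be repeated through a sweep.

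### A. Multilevel Evaluation of Expectations

Let $\mu,\nu$ be finitely supported nonnegative measures on $[0,1]$, each of mass at most $1$. The function

$$
S(x)=\int(x-z)^+\,d(\mu*\nu)(z)
$$

is convex, with slopes in $[0,1]$.

For $h\in\{1,\frac12,\frac14,\dots\}$, obtain $\mu_h$ by splitting each atom of $\mu$ between its neighbors in $h\mathbb Z$, preserving its mass and mean. Let $\mu_h^\circ$ be the restriction of $\mu_h$ to odd multiples of $h$. Define $\nu_h,\nu_h^\circ$ in the same way, and let $S_h$ be the function $S$ for the pair $\mu_h,\nu_h$.

**Lemma 2.** *For $h\le\frac12$, the measure $\sigma_h=\mu_h^\circ*\nu_h+\mu_{2h}*\nu_h^\circ$ is nonnegative, has mass at most $2$, and satisfies*

$$
S_{2h}(x)-S_h(x)=\tfrac12\sum_{z\in h\mathbb Z}\sigma_h(z)\,(h-|x-z|)^+.\tag{2}
$$

*Proof.* Let $\chi=\frac12\delta_{-h}-\delta_0+\frac12\delta_h$, where $\delta_z$ is a unit mass at $z$. Passing from $\mu_h$ to $\mu_{2h}$ splits the mass at each odd site equally between its neighbors. Thus $\mu_{2h}-\mu_h=\mu_h^\circ*\chi$, and likewise for $\nu$. It follows that $\mu_{2h}*\nu_{2h}-\mu_h*\nu_h=\sigma_h*\chi$. Finally, $\int(x-z)^+d\chi(z)=\frac12(h-|x|)^+$. ∎

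Coarse levels of (2) have few sites and can be computed exactly. Fine levels have many sites, but they carry the small factor $h$, so rough estimates suffice.

**Proposition 1.** *Suppose $\mu,\nu$ have $N$ atoms in total. Let $n\ge2$ be a power of two and $\xi\in(0,\frac12)$. In time $\tilde O((N+n)\log(1/\xi))$, suppressing also powers of $\log(Nn)$, one can compute a convex piecewise linear function $\hat S$ on $[0,1]$ with $O(n)$ pieces, slopes in $[0,1]$, and $\|\hat S-S\|_\infty=O(n^{-2})$. The computation fails with probability at most $\xi$. The vertices of $\hat S$ have $O(\log(Nn))$ bits.*

*Proof.* Round all locations down to multiples of $n^{-2}$. Round all weights down to $O(\log(Nn))$ bits, losing total mass at most $n^{-2}$. This changes $S$ by at most $3n^{-2}$ on $[0,1]$. For the rounded measures, the function to be computed is $S_{n^{-2}}$. It equals $S_1$ minus the sum of (2) over $n^{-2}\le h\le\frac12$.

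We first construct estimates at the grid points $x\in n^{-2}\mathbb Z\cap[0,1]$. Choose $P$ uniformly among the first $n$ primes exceeding $2n$, all of which are $O(n\log n)$. In (2), replace $\sigma_h(ih)$ by

$$
\tilde\sigma_h(ih)=\sum_{i'\equiv i\ (\mathrm{mod}\ P)}\sigma_h(i'h).
$$

These numbers are obtained by folding the four factors of $\sigma_h$ modulo $P$ and performing two cyclic convolutions. Fast integer multiplication does this exactly in time $\tilde O(N+n)$ per level. An evaluation at $x$ then reads at most two entries per level.

The indices of $\sigma_h$ lie in $[0,2/h]$. If $h\ge1/n$, no two indices collide. If $h<1/n$, two distinct indices differ by at most $2n^2$. At most one candidate prime divides their difference, so they collide with probability at most $1/n$. Hence $\tilde\sigma_h(ih)-\sigma_h(ih)$ is nonnegative and has mean at most $2/n$.

Since $\sum_{z\in h\mathbb Z}(h-|x-z|)^+=h$, the estimate never exceeds $S_{n^{-2}}(x)$, and its expected deficit is at most

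$$
\sum_{h<1/n}\frac h2\cdot\frac2n\le n^{-2}.
$$

By Markov's inequality, the deficit exceeds $2n^{-2}$ with probability at most $\frac12$. Take the largest of $\lceil\log_2((n^2+1)/\xi)\rceil$ independent estimates. With probability at least $1-\xi$, the result is within $e=5n^{-2}$ of the original $S$ at every grid point. We assume this event from now on.

We next choose the breakpoints. The *defect* of an interval is the average of $S$ at its endpoints minus $S$ at its midpoint. Starting from $[0,1]$, bisect an interval whenever its length exceeds $n^{-2}$ and its estimated defect exceeds $3e$.

Every bisected interval has true defect greater than $e$. The defect of an interval of length $h$ is at most $h/4$ times the increase in the slope of $S$ inside it, and these increases sum to at most $1$ over disjoint intervals. So at most $\min\{1/h,hn^2\}$ intervals of length $h$ are bisected. Summing over dyadic $h$ gives $O(n)$.

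Each final interval has defect at most $5e$. By convexity, its chord is within $10e$ of $S$. Let $\hat S$ be the largest convex function with slopes in $[0,1]$ that does not exceed the estimates at the endpoints of the final intervals. It is their lower convex hull, with any initial part of negative slope and any final part of slope above $1$ replaced by segments of slope $0$ and $1$. The function $S-e$ is a competitor, so $\hat S\ge S-e$. The chord bound gives $\hat S\le S+11e$. ∎

### B. Design of the Algorithm

Write a continuous piecewise linear function on $[0,1]$ as

$$
f(x)=f(0)+\sum_{a\in[0,1)}f_a\,(x-a)^+,
$$

and put $\Gamma(f)=\sum_a(f_a)^+$. If $f$ is nondecreasing, its final slope is nonnegative, so its negative coefficients also have total size at most $\Gamma(f)$.

Suppose a nondecreasing $f=\hat W_{t+1}$ has been computed. Using it in place of $W_{t+1}$, the first line of (1) becomes

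$$
p\,\mathbb ED+\gamma f(0)+(c-p)y+\sum_a w_a\,\mathbb E(y-D-a)^+,\tag{3}
$$

where $w_a=\gamma f_a+(p+q(t)-\gamma c)\mathbf 1[a=0]$.

Choose positive integers $\Lambda_+,\Lambda_-$ that exceed the masses of the positive and negative parts of $w$ by between $0$ and $2$. Divide each part by its integer and apply Proposition 1, with $\mu$ the demand distribution, to obtain $\hat S_+$ and $\hat S_-$. Let $C$ be the constant term of (3), computed to a multiple of $n^{-2}$ with error $O(n^{-2})$. Set

$$
\begin{aligned}
\hat G_t(y)&=C+(c-p)y+\Lambda_+\hat S_+(y)-\Lambda_-\hat S_-(y),\\
\hat W_t(x)&=\min\Big\{v+\rho x,\ \min_{x\le y\le1}\hat G_t(y)\Big\}.
\end{aligned}\tag{4}
$$

The function $\hat W_t$ is nondecreasing, has $O(n)$ pieces, and is found in one scan from right to left. The rounding in each backup keeps bit lengths from accumulating.

**Proposition 2.** *Start from $\hat W_k(x)=v+\rho x$, and suppose no call to Proposition 1 fails. Then every $\hat G_t$ and $\hat W_t$ is within $O(k^2/n^2)$ of $G_t$ and $W_t$ on $[0,1]$.*

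*Proof.* Prices are at most $1$, so $\Lambda_\pm\le\Gamma(\hat W_{t+1})+4$. Since $\Gamma(\hat S_+)\le1$ and $\Gamma(-\hat S_-)=0$, we have $\Gamma(\hat G_t)\le\Gamma(\hat W_{t+1})+5$.

At each $a\in[0,1)$, the function $\hat W_t$ locally touches one of three functions from below: $\hat G_t$, the line $v+\rho x$, or a constant $\hat G_t(y)$ with $y>a$. Its slope jump at $a$ is at most that of the function it touches. At $a=0$ the same holds for the initial slope. Therefore

$$
\Gamma(\hat W_t)\le\Gamma(\hat G_t)+\rho\le\Gamma(\hat W_{t+1})+7.
$$

Thus $\Lambda_\pm=O(k)$, and $\hat G_t$ differs from (3) by $O(k/n^2)$. Restricting to $y\le1$ loses nothing by Lemma 1(b). Exact backups are nonexpansive in the supremum norm, so the $k$ errors at most add. ∎

**Algorithm 1: BiDS with compressed backups**

1. Set $\zeta=(1-\gamma)\epsilon/6$. Choose a power of two $n=O(k/\sqrt\zeta)$ for which the error in Proposition 2 is at most $\zeta$.
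2. Set $\underline v=0$ and $\overline v=1/(1-\gamma)$.
3. Set $v=(\underline v+\overline v)/2$, and compute (4) for $t=k-1,\dots,0$.
4. If $v\le\min\hat G_0$, set $\underline v=v$. Otherwise set $\overline v=v$.
5. If $\overline v-\underline v>\zeta$, go to step 3. Otherwise return $v$ and the last sweep.

The two updates in step 4 are interchanged in the printed pseudocode of [1]. Lemma 1(a) gives the direction used here.

**Theorem 1.** *With probability at least $2/3$, Algorithm 1 computes $J_0$ and all the functions $J(\cdot,t)$ on $[0,1]$ to within $\epsilon$, together with an $\epsilon$-optimal first purchase, in time*

$$
\tilde O\Big(km+\frac{k^2}{\sqrt{(1-\gamma)\epsilon}}\Big).
$$

*Proof.* There are $\tilde O(1)$ sweeps, each making $2k$ calls to Proposition 1 with $N=O(m+n)$. Use fresh randomness in each call, and choose $\xi$ so that the total failure probability is at most $1/3$. This gives the time bound.

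Never buying water costs at most $1$ per day, so the initial bracket contains $J_0$. Since $|\min\hat G_0-\Upsilon(v)|\le\zeta$, Lemma 1(a) shows that step 4 preserves

$$
\underline v-\frac{\zeta}{1-\gamma}\le J_0\le\overline v+\frac{\zeta}{1-\gamma}.
$$

At termination, $|v-J_0|\le\epsilon/3$. By Lemma 1(a) again, the last sweep is within $\zeta+\epsilon/3\le\epsilon/2$ of the exact sweep at $J_0$. Hence $\hat W_t(x)-cx$ approximates $J(x,t)$, and any minimizer of $\hat G_0$ is $\epsilon$-optimal. ∎

## IV. HARD INSTANCES OF WATER STORAGE MODEL

In this section we fix $k\ge3$, a rational $\gamma\in(0,1)$, and rational prices. Put $A_t=p+q(t)+\gamma c_f$, and assume

$$
\frac{p+c_f}{A_1}<\frac{p-c}{A_0}.\tag{5}
$$

The numerical study in [1] has $c=0.25$, $p=c_f=0.5$, $\gamma=0.8$, and $q(t)=15t$. There (5) reads $1/15.9<0.25/0.9$. Our demands will be bounded by a constant, so converting to the units of Sect. II changes costs only by a constant factor.

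The construction uses two kinks of opposite sign in the value function on day $k-1$. One comes from a demand value and the other from the flushing threshold. Small demands spread both kinks according to the distribution of a sum. On day $0$, large demands superimpose the results so as to form a second difference. The first purchase then has to locate the most likely value of the sum within a prescribed interval.

### A. The Advantage of Keeping Water

Put $\beta=p+c_f$, $K=p\,\mathbb ED-(1-\gamma)v$, and $U_t(x)=v+c_fx-V_t(x)$. Then $U_k=0$, and (1) becomes

$$
\begin{aligned}
H_t(y)&=\beta y-K-A_t\,\mathbb E(y-D)^++\gamma\,\mathbb EU_{t+1}((y-D)^+),\\
U_t(x)&=\max\Big\{0,\ \max_{y\ge x}\big[H_t(y)-\rho(y-x)\big]\Big\},\\
v-G_0(y)&=H_0(y)-\rho y.
\end{aligned}\tag{6}
$$

Condition (5) implies $\beta>\rho$. Let $\theta_0=(p-c)/A_0<1$. Fix a rational $\theta\in(\beta/A_1,\theta_0)$ close enough to $\theta_0$ that

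$$
\kappa:=A_0(\theta_0-\theta)\le\rho/5.
$$

The numbers $\alpha_t=A_t\theta-\beta$ satisfy $0<\alpha_1<\dots<\alpha_{k-1}$. Fix a rational $b>0$ with $(k+1)b\le\min\{\rho,\alpha_1\}/5$.

Finally, let $s>0$ be a sufficiently small rational constant. The constants in the $O(s)$ terms below depend only on the data fixed before $s$. In particular, $s$ can be chosen independently of the input to the reduction.

Let $X$ be a random variable on $\{0,\dots,R\}$, where $R\ge1$, with independent copies $X_1,X_2,\dots$. Define

$$
g=k-2,\qquad \eta=\frac{s}{kR},\qquad \Psi(u)=\mathbb E(u-X_1-\dots-X_g)^+.
$$

**Proposition 3.** *Suppose $D$ is distributed as $s+\eta X$ with probability $s$, equals $1$ with probability $\theta$, and is at least $2$ otherwise. Choose $v$ so that $K=\beta-b$. Then there are $z\in(1,\frac54)$, positive numbers $\lambda,\omega=\Theta(1)$, and affine functions $\ell_\pm$ with bounded coefficients such that, for $|u|\le R+1$,*

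$$
\begin{aligned}
U_1(1+gs+\eta u)&=\ell_-(\eta u)-\lambda(\gamma s)^g\eta\,\Psi(u),\\
U_1(z+gs+\eta u)&=\ell_+(\eta u)+\omega(\gamma s)^g\eta\,\Psi(u).
\end{aligned}\tag{7}
$$

*The data $z,\lambda,\omega,\ell_\pm$ are computed from $R$ and $\mathbb EX$ alone with $O(1)$ arithmetic operations. Moreover, $U_1$ is $O(1)$-Lipschitz, is at most $kb$, and vanishes outside $(\frac34,\frac54)$. All these bounds are uniform for small $s$.*

*Proof.* For $1\le t\le k-1$, let

$$
T_t(y)=b+\beta(y-1)-A_t\theta(y-1)^+.
$$

This is a tent of height $b$ at $y=1$, with slopes $\beta$ and $-\alpha_t$. By (6), $H_t\le T_t+\sup U_{t+1}$. Induction gives $U_t\le(k-t)b$, and also shows that $U_t$ is $O(1)$-Lipschitz.

For $y\ge\frac54$ we get $H_t(y)\le kb-\alpha_1/4<0$. For $x\le\frac34$, the inequality $T_t(y)\le b+\rho(y-1)$ gives $H_t(y)-\rho(y-x)\le kb-\rho/4<0$. So $U_t$ vanishes outside $(\frac34,\frac54)$.

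Write $Z=s+\eta X\in[s,2s]$ and $\bar s=\mathbb EZ$. On $[\frac34,\frac54]$, equation (6) now reduces to

$$
H_t(y)=T_t(y)-A_ts(y-\bar s)+\gamma s\,\mathbb EU_{t+1}(y-Z).\tag{8}
$$

Both $H_t-T_t$ and its slopes are $O(s)$ on this interval. For small $s$, the slopes of $H_t$ therefore exceed $\rho$ to the left of $1$ and are negative to the right. Consequently, on the same interval,

$$
U_t(x)=\begin{cases}\big(H_t(1)+\rho(x-1)\big)^+,&x\le1,\\ H_t(x)^+,&x\ge1.\end{cases}\tag{9}
$$

The zero of $H_t$ to the right of $1$ is $z_t=1+b/\alpha_t+O(s)<\frac54$. Put $z=z_{k-1}$. For small $s$ we have $H_t(1)>2\rho s$ and $z-1>ks$. Since the $\alpha_t$ increase strictly, we also have $z+ks<z_t$ for $t\le k-2$.

Let $\Sigma_j$ be a sum of $j$ independent copies of $Z$. We claim that on $I=[1-2s,z+ks]$,

$$
\begin{aligned}
U_t(x)={}&b_t+\rho(x-1)-\sum_{j=0}^{k-1-t}(\gamma s)^j\lambda_{t+j}\,\mathbb E(x-1-\Sigma_j)^+\\
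&+(\gamma s)^{k-1-t}\,\omega\,\mathbb E(x-z-\Sigma_{k-1-t})^+,
\end{aligned}\tag{10}
$$

where $\omega=\lambda_{k-1}-\rho$ and

$$
\begin{aligned}
b_t&=b-A_ts(1-\bar s)+\gamma s(b_{t+1}-\rho\bar s),\\
\lambda_t&=\rho+\alpha_t+A_ts-\gamma s\rho.
\end{aligned}
$$

In these two definitions, the terms with the factor $\gamma s$ are omitted when $t=k-1$.

For $t=k-1$, the claim follows directly from (8) and (9), with $z=1+b_{k-1}/\omega$. For smaller $t$, neither positive part in (9) truncates on $I$. If $x\in I$ and $x\ge1$, then $x-Z\in I$, and substituting the formula for $U_{t+1}$ into (8) gives (10). In particular $H_t(1)=b_t$, which gives (10) for $x\le1$ as well. This proves the claim.

Now take $t=1$, and let $x$ be either argument in (7). Since $\eta(gR+1)\le s$,

$$
x-1\ge gs-\eta(R+1)\ge(g-1)(s+\eta R).
$$

So all terms with $j<g$ in (10) are affine in $x$. At the first argument, $x<z$ and the last term of (10) vanishes. At the second, $x-1>ks\ge\Sigma_g$ and the term $j=g$ is affine. What remains is (7), with $\lambda=\lambda_{k-1}$. ∎

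### B. The First Purchase

Let $\phi$ be the linear interpolation of the mass function $u\mapsto\mathbb P(X_1+\dots+X_{k-1}=u)$ on the integers. The second difference of $u^+$ is $(1-|u|)^+$, so

$$
\phi(u)=\mathbb E\big[\Psi(u-X+1)-2\Psi(u-X)+\Psi(u-X-1)\big].\tag{11}
$$

**Proposition 4.** *Suppose $X$ takes $N$ values. Let $0\le u_1<u_2\le R$ be integers and let $\tau\in[0,1]$. With $O(N)$ arithmetic operations, one can construct a demand distribution with at most $4N+3$ values, all bounded by a constant, and numbers $v$, $M$, and $\Delta=\Theta(1/R)$, such that the sweep at $v$ satisfies*

$$
v-G_0(M+\eta u)=\Delta\,(\phi(u)-\tau)\qquad(u_1\le u\le u_2).\tag{12}
$$

*Moving any $y\ge0$ to the nearest point of $[M+\eta u_1,M+\eta u_2]$ does not increase $G_0(y)$.*

*Proof.* Write $y_i=M+\eta u_i$. Let $D$ be the following mixture, where $M\ge4$ and $\theta_1$ will be chosen below.

| Demand | Probability |
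|---|---|
| $s+\eta X$ | $s$ |
| $1$ | $\theta$ |
| $M-1-gs+\eta X$ | $2s\omega$ |
| $M-z-gs+\eta(X-1)$ | $s\lambda$ |
| $M-z-gs+\eta(X+1)$ | $s\lambda$ |
| $y_1$ | $\theta_1$ |
| $y_2$ | the remainder |

Set $v=(p\,\mathbb ED-\beta+b)/(1-\gamma)$. All demands in the last five rows exceed $2$, so Proposition 3 applies. By (6), the function $F=v-G_0$ is

$$
F(y)=(p-c)(y-1)-\rho+b-A_0\,\mathbb E(y-D)^++\gamma\,\mathbb EU_1((y-D)^+).\tag{13}
$$

For $3\le y\le y_2$, only rows three to five contribute to the last term. No demand lies strictly between $y_1$ and $y_2$. Hence (7) and (11) give, for $y=M+\eta u\in[y_1,y_2]$,

$$
F(y)=\ell(y)+\Delta\phi(u),\qquad \Delta=\lambda\omega(\gamma s)^{k-1}\eta,
$$

where $\ell$ is an explicitly known affine function. Its slope and its value at $y_1$ are

$$
\ell'=\kappa-A_0\theta_1+O(s),\qquad \ell(y_1)=(\kappa-A_0s)(y_1-1)-\rho+b+O(s).
$$

Neither $O(s)$ term depends on $M$ or $\theta_1$, because rows three to five move together with $y_1$.

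We can therefore make $\ell\equiv-\Delta\tau$ by solving two linear equations. The solutions satisfy

$$
\theta_1=\theta_0-\theta+O(s)>0,\qquad M=1+\frac{\rho-b}{\kappa}+O(s)>4.
$$

The last row has probability $1-\theta_0+O(s)>0$. The distribution is thus valid, and (12) holds.

It remains to consider $y$ outside $[y_1,y_2]$. On $[3,y_1]$, the slopes of $F$ are at least $\kappa-O(s)>0$. Beyond $y_2$, the function $F$ is nonincreasing by Lemma 1(b). For $y\le3$, equation (13) gives

$$
F(y)\le2\kappa-\rho+(k+1)b\le-2\rho/5<-\Delta,
$$

whereas $F\ge-\Delta$ on $[y_1,y_2]$. ∎

### C. Reduction from Satisfiability

One more lemma is needed before the lower bound. We identify an assignment of $n$ Boolean variables with an integer $a\in[0,2^n)$, and write $\operatorname{sat}(a)$ for the number of clauses it satisfies.

**Lemma 3.** *Fix $r\ge2$. Given a CNF formula with $n=rw$ variables and $L\ge1$ clauses, one can construct, in time $2^w\,\mathrm{poly}(n,L)$, integers $R\le2^n\,\mathrm{poly}(L)$ and $u_1\in[0,R-2^n]$ and a set $\mathcal X\subseteq\{0,\dots,R\}$ with $L2^w\le|\mathcal X|\le r^2L2^w$. For every $a\in[0,2^n)$, exactly $r!\operatorname{sat}(a)$ ordered $r$-tuples from $\mathcal X$ sum to $u_1+a$.*

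*Proof.* Divide the variables into $r$ blocks of length $w$. For each clause and each block, consider the assignments for which this is the first block containing a true literal of the clause. They form a product set. We obtain $Q=rL$ products $E_{j,1}\times\dots\times E_{j,r}$, indexed by $j=1,\dots,Q$, and each $a$ lies in exactly $\operatorname{sat}(a)$ of them.

Let $B=rQ+1$, and define the tags

$$
t_{j,i}=B^{i-1}+jB^{r+i-1}+(Q-j)B^{r+(i\bmod r)},\qquad t^*=\sum_{i=1}^r\big(B^{i-1}+QB^{r+i-1}\big).
$$

Adding $r$ tags produces no carries in base $B$. The lowest $r$ digits of the sum agree with $t^*$ exactly when every block $i$ occurs once, say with index $j_i$. The remaining digits are then $j_i+Q-j_{i-1}$, with $j_0=j_r$. They agree with $t^*$ exactly when all the $j_i$ are equal.

Set $R=2^nB^{2r+1}$, $u_1=2^nBt^*$, and

$$
\mathcal X=\big\{2^nB\,t_{j,i}+2^{(i-1)w}e:\ 1\le j\le Q,\ 1\le i\le r,\ e\in E_{j,i}\big\}.
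$$

Each element determines its triple $(j,i,e)$. The second summands of any $r$ elements total less than $2^nB$. So a tuple sums to $u_1+a$ exactly when it lists the $r$ blocks of $a$ in some order, all tagged by one product containing $a$. This gives the count.

The upper bound on $|\mathcal X|$ is immediate. For the lower bound, note that the product belonging to any clause and the first block has an unrestricted second factor. ∎

**Theorem 2.** *Assume SETH. Fix $k\ge3$, a rational $\gamma\in(0,1)$, and rational prices satisfying (5). No bounded-error algorithm computes either $J_0$ to within $\epsilon$, or an $\epsilon$-optimal first purchase, in time $\tilde O(m^{e_1}\epsilon^{-e_2})$ with $e_1,e_2\ge0$ and*

$$
\frac{e_1}{k-1}+2e_2<1.
$$

*The same holds for any finite sum of such bounds.*

*Proof.* Let $r=k-1$. Take a formula with $n$ variables and $L$ clauses, adding unused variables so that $r$ divides $n$ and $2^n\ge r!$. Let $X$ be uniform on the set $\mathcal X$ of Lemma 3, and put $\pi=r!/|\mathcal X|^r$. Then $\phi(u_1+a)=\pi\operatorname{sat}(a)$ for every assignment $a$.

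Apply Proposition 4 with $u_2=u_1+2^n-1$ and $\tau=\pi L\le r!/2^n\le1$. Set $\epsilon=\Delta\pi/3$. All numbers in the instance have $O(n+\log L)$ bits. The construction takes time $2^{n/r}\,\mathrm{poly}(n,L)$, and

$$
m\le2^{n/r}\,\mathrm{poly}(L),\qquad 1/\epsilon\le2^{2n}\,\mathrm{poly}(L).\tag{14}
$$

Since $\phi$ is linear between integers, Proposition 4 gives

$$
v-\Upsilon(v)=3\epsilon\,\big(\max_a\operatorname{sat}(a)-L\big).
$$

By Lemma 1(a), $J_0=v$ if the formula is satisfiable, and $J_0\ge v+3\epsilon$ otherwise. An $\epsilon$-approximation of $J_0$ distinguishes these cases.

Suppose instead that we are given an $\epsilon$-optimal first purchase. Move it to the nearest point $M+\eta u$ with $u\in[u_1,u_2]$. If the formula is satisfiable, then $v=J_0$, and Proposition 4 gives $\phi(u)\ge\pi(L-\frac13)$. So one of $\lfloor u\rfloor-u_1$ and $\lceil u\rceil-u_1$ is a satisfying assignment. Testing both decides satisfiability.

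By (14), any of the stated running times would decide satisfiability in time $2^{(1-\delta)n}\,\mathrm{poly}(n,L)$, for some $\delta>0$ independent of the clause width. This contradicts SETH. ∎

In particular, time $\tilde O(m^{k-1-\delta}+\epsilon^{-1/2+\delta})$ is ruled out, so the exponent in Theorem 1 cannot be lowered. The prices of [1] satisfy (5) for every $k$, and taking $k$ large also rules out time $\mathrm{poly}(m,k)\cdot\tilde O(\epsilon^{-1/2+\delta})$.

For methods that tabulate the value function by linear interpolation, the construction gives a bound that needs no hypothesis.

**Corollary 1.** *Fix $k\ge3$, $\gamma$, and prices as in Theorem 2. For arbitrarily small $\epsilon$, there is a demand distribution with $m=O(\epsilon^{-1/(2k-4)})$ values for which every piecewise linear uniform $\epsilon$-approximation of $J(\cdot,1)$ has $\Omega(\epsilon^{-1/2})$ pieces.*

*Proof.* Let $R=2^{gw}$ and $X=2^{(i-1)w}e$, where $i$ and $e$ are independent and uniform on $\{1,\dots,g\}$ and $\{0,\dots,2^w-1\}$. Then $\mathbb P(X_1+\dots+X_g=u)\ge g^{-g}/R$ for each integer $u\in[0,R)$. Apply Proposition 4 with $[u_1,u_2]=[0,R]$ and $\tau=\max_{[0,R]}\phi$, so that $v=J_0$.

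Put $x_u=z+gs+\eta u$. By (7), the second difference of $J(\cdot,1)$ at $x_{u-1},x_u,x_{u+1}$ has magnitude at least $C/R^2$ for each such $u$, where $C>0$ is a constant. Take $\epsilon=C/(5R^2)$. An $\epsilon$-approximation cannot be affine on any of these $R$ intervals $[x_{u-1},x_{u+1}]$, so it has $\Omega(R)$ pieces. Finally, $m=O(2^w)=O(R^{1/g})$. ∎

## V. CONCLUSION

We determined how the running time of local water storage control depends on accuracy when demand is given by a table. For a fixed deadline and discount factor, BiDS has a randomized implementation that takes time $\tilde O(m+\epsilon^{-1/2})$. Under SETH no algorithm lowers the exponent $1/2$ in this bound, even with the prices, discount factor, and deadline of [1].

The hard distributions are specially constructed, and they give no lower bound for the Poisson rectangular pulse demand used in that study. Two further questions remain open: whether the bound of Theorem 1 can be attained deterministically, and what the exact complexity is when $m^{k-1}$ is much smaller than $\epsilon^{-1/2}$.
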